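# Selecting a Stable Dictionary from Coherent Candidates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for dictionary selection assume that the candidate columns are incoherent or well conditioned. We ask whether good conditioning can instead be imposed on the selected dictionary when the candidates are arbitrary. We give a randomized greedy algorithm whose output always has Gram eigenvalues at least $1-\varepsilon$. As $\varepsilon\to0$, it captures in expectation a $(1/4-o(1))\varepsilon^2$ fraction of the variance captured by the best orthonormal dictionary among the candidates. The constant $1/4$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the eigenvalues must also be at most $1+\varepsilon$, we obtain the constant $1/6$. These guarantees do not depend on the sparsity level, the dimension, or the coherence of the candidates. They follow from a restricted invertibility theorem for submodular objectives, and they extend to block and average sparsity.**

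## I. Introduction

A dictionary for sparse representation should approximate the signals of interest with few columns. It should also be well conditioned, so that the coefficients are stable and easy to find. When the columns are chosen from a library of candidates, conditioning is usually obtained in one of two ways.

In *best-basis search*, the library has a tree structure, and dynamic programming optimizes over the orthonormal bases encoded by the tree [2].

In *dictionary selection*, as formulated by Cevher and Krause [1], the library is unstructured but is assumed to have small coherence $\mu$. Their greedy algorithm SDS$_{MA}$ attains a $1-1/e$ fraction of the optimal variance reduction, up to an error $O(k\mu)$ at sparsity $k$. Das and Kempe [3] and Fujii and Soma [4] give multiplicative guarantees in terms of sparse eigenvalues of the library. However, the union of bases used in the experiments of [1] has $\mu=1$, which makes these coherence and eigenvalue bounds vacuous. Moreover, [1] describes choosing $d$ columns in $\mathbb R^d$ as selecting a basis, although nothing forces those columns to be independent.

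In this paper, we move the conditioning requirement from the input to the output. *If an arbitrary library contains a good, well-conditioned dictionary, how good a well-conditioned dictionary can we find efficiently?* Our contributions are the following.

1) We give an algorithm with ratio $(1/4-o(1))\varepsilon^2$ when the Gram eigenvalues must be at least $1-\varepsilon$. The ratio is $(1/6-o(1))\varepsilon^2$ when they must lie in $[1-\varepsilon,1+\varepsilon]$.
2) We prove that exceeding $(1/4+o(1))\varepsilon^2$ is hard under either requirement.
3) We show that merely requiring coherence at most $\varepsilon$ already limits the ratio to $O(\varepsilon^2)$. Controlling the whole spectrum therefore costs only a constant factor more than controlling pairs.
4) We extend the guarantees to block and average sparsity, with no cap on the number of columns per signal.

The closest earlier work concerns restricted invertibility. Bourgain and Tzafriri [5], Spielman and Srivastava [6], and Youssef [7] extract many well-conditioned columns from a matrix of bounded norm. Kadison–Singer paving [8], now available in polynomial time [9], [10], partitions such a matrix into well-conditioned parts. These bounds deteriorate with the norm of the given matrix. Ours depend only on the unknown dictionary against which we compete.

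Harvey and Olver [11] round under a spectral constraint, losing a factor $O(\log d/\log\log d)$ in the largest eigenvalue and giving no quantitative bound on the smallest. Das, Dasgupta and Kumar [12] encourage stable feature selection through spectral regularizers. Çivril and Magdon-Ismail [13] show that finding a best-conditioned subset is NP-hard. We know of no earlier approximation threshold for our problem.

Section II states the problem, and Section III develops two geometric tools. Sections IV and V give the algorithm and the hardness results. Section VI treats structured sparsity, and Section VII concludes.

## II. The stable dictionary selection problem

We are given unit vectors $\phi_v\in\mathbb R^d$ indexed by a finite set $\mathcal V$, signals $y_1,\dots,y_m$, and integers $k\le n$. For $\mathcal A\subseteq\mathcal V$, let $\Phi_{\mathcal A}$ be the matrix of the corresponding columns. Let $R_s(\mathcal A)$ be the squared norm of the projection of $y_s$ onto their span. The variance reduction of a dictionary $\mathcal D$ is
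$$F(\mathcal D)=\frac1m\sum_s\ \max_{\mathcal A\subseteq\mathcal D,\,|\mathcal A|\le k}R_s(\mathcal A).$$

**Objectives:** Let $G_{\mathcal D}=\Phi_{\mathcal D}^T\Phi_{\mathcal D}$. Write $\lambda_{\min}(\mathcal D)$ and $\lambda_{\max}(\mathcal D)$ for its extreme eigenvalues, and put $\kappa(\mathcal D)=\lambda_{\max}(\mathcal D)/\lambda_{\min}(\mathcal D)$. We call $\mathcal D$

- *$\varepsilon$-stable* if $G_{\mathcal D}\succeq(1-\varepsilon)I$;
- *$\varepsilon$-orthonormal* if $\|G_{\mathcal D}-I\|\le\varepsilon$.

Either property implies $|\langle\phi_v,\phi_{v'}\rangle|\le\varepsilon$ for distinct $v,v'\in\mathcal D$. We seek such a dictionary with at most $n$ columns, and compare it with
$$\mathrm{OPT}=\max_{1\le|\mathcal D^*|\le n}\frac{F(\mathcal D^*)}{\kappa(\mathcal D^*)},$$
where the maximum is over linearly independent sets. In particular, $\mathrm{OPT}$ is at least the value of the best orthonormal dictionary. It is also at least $\frac{1-\varepsilon}{1+\varepsilon}$ times the value of the best $\varepsilon$-orthonormal one.

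**Challenges:** It is not enough to run the greedy algorithm and skip infeasible columns. Let $\varepsilon\le1/2$ and $\langle\phi_a,\phi_b\rangle=\varepsilon$. Add $n$ orthonormal candidates, each orthogonal to $\phi_b$ and with a tiny nonzero inner product with $\phi_a$. Take $k=1$. Use each of the $n$ candidates once as a signal, and use $\phi_a$ and $\phi_b$ three times each. Greedy chooses $a$ and $b$, after which every further column violates stability. Its ratio is $O(1/n)$.

## III. Submodularity and spectral barriers

In this section, we relate $F$ to a submodular function. We then measure how much room a dictionary leaves for a new column.

**The modular approximation:** Following [1], define
$$\widehat F(\mathcal D)=\frac1m\sum_s\ \max_{\mathcal A\subseteq\mathcal D,\,|\mathcal A|\le k}\ \sum_{v\in\mathcal A}\langle\phi_v,y_s\rangle^2 .$$
This is an average of weighted matroid rank functions, so it is monotone and submodular for every library. The following comparison is essentially from [3].

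*Lemma 1:* For nonempty, linearly independent $\mathcal D$,
$$\widehat F(\mathcal D)/\lambda_{\max}(\mathcal D)\le F(\mathcal D)\le\widehat F(\mathcal D)/\lambda_{\min}(\mathcal D).$$

*Proof:* For $\mathcal A\subseteq\mathcal D$ and $b=\Phi_{\mathcal A}^Ty_s$, we have $R_s(\mathcal A)=b^TG_{\mathcal A}^{-1}b$. The eigenvalues of $G_{\mathcal A}$ lie between $\lambda_{\min}(\mathcal D)$ and $\lambda_{\max}(\mathcal D)$. ∎

**Slack at a barrier:** Suppose that $0<\ell<u$ and $\ell I\prec G_{\mathcal D}\prec uI$, a condition that is vacuous for $\mathcal D=\emptyset$. With $A=\Phi_{\mathcal D}\Phi_{\mathcal D}^T$, define
$$B^-=(A-\ell I)^{-1},\qquad B^+=(uI-A)^{-1},$$
$$s_v^-=-1-\phi_v^TB^-\phi_v,\qquad s_v^+=1-\phi_v^TB^+\phi_v. \tag{1}$$
These are the barrier matrices of [6], [14]. The matrix $B^-$ equals $-1/\ell$ on the kernel of $A$ and is positive definite on its range.

*Lemma 2:* We have $s_v^-\le1/\ell-1$ and $s_v^+\le1-1/u$. If both slacks are positive, then $v\notin\mathcal D$ and $\ell I\prec G_{\mathcal D\cup\{v\}}\prec uI$. In that case, adding $v$ replaces $B^\pm$ by
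$$B^\pm+B^\pm\phi_v\phi_v^TB^\pm/s_v^\pm. \tag{2}$$

*Proof:* The first claim follows from $B^-\succeq-I/\ell$ and $B^+\succeq I/u$.

Let $G'$ be the Gram matrix of $[\Phi_{\mathcal D},\phi_v]$. We have
$$\Phi_{\mathcal D}(G_{\mathcal D}-\ell I)^{-1}\Phi_{\mathcal D}^T=I+\ell B^-,\qquad \Phi_{\mathcal D}(uI-G_{\mathcal D})^{-1}\Phi_{\mathcal D}^T=uB^+-I.$$
The Schur complements at the last coordinate of $G'-\ell I$ and $uI-G'$ are therefore $\ell s_v^-$ and $us_v^+$. If both are positive, then $\ell I\prec G'\prec uI$, which also excludes a repeated column. Equation (2) is the Sherman–Morrison formula. ∎

## IV. Stable dictionary selection

Our algorithm, SDS$_B$, accepts any monotone submodular function $f$ with $f(\emptyset)=0$. Write $f(v\mid\mathcal D)=f(\mathcal D\cup\{v\})-f(\mathcal D)$. Each greedy step is spread over many columns, using a point of
$$\mathcal P=\Big\{x\in\mathbb R_{\ge0}^{\mathcal V}:\ \sum_vx_v\le n,\ \ \sum_vx_v\phi_v\phi_v^T\preceq I\Big\}.$$
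Controlling barrier matrices in expectation is an idea from randomized spectral sparsification [15], [16]. Randomized greedy steps appear in [17].

Given $0<\alpha\le\beta<1$, set
$$\rho=\frac\alpha\beta,\qquad\theta=\frac{\alpha}{2+\rho^2},\qquad h=\frac{\theta}{n(1+\alpha)^2}.$$
For $t=0,\dots,n$, the barriers move apart according to
$$\alpha_t=\alpha-\Big(1-\frac tn\Big)\theta,\quad\beta_t=\beta-\Big(1-\frac tn\Big)\rho\theta,\quad\ell_t=\frac1{1+\alpha_t},\quad u_t=\frac1{1-\beta_t}.$$

> **Algorithm 1: SDS$_B$**
>
> **Input:** Candidates $\Phi$; objective $f$; size $n$; parameters $\alpha,\beta$.
> **Output:** Dictionary $\mathcal D_n$.
>
> Set $\mathcal D_0=\emptyset$. For $t=1,\dots,n$:
> 1. Compute the slacks (1) for $\mathcal D_{t-1}$ at the barriers $\ell_t,u_t$.
> 2. Set $c_v=\max\{0,\min\{s_v^-,\rho s_v^+\}\}$.
> 3. Find $x\in\mathcal P$ maximizing $\sum_vx_vc_vf(v\mid\mathcal D_{t-1})$ to within a factor $1+\alpha$.
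> 4. Form $\mathcal D_t$ by adding at most one column, choosing $v$ with probability $hx_vc_v$.

By Lemma 2 and induction, $\ell_tI\prec G_{\mathcal D_t}\prec u_tI$ always holds, and $0\le c_v\le\alpha$. The probabilities in Step 4 therefore sum to at most $hn\alpha<1$. Step 3 is a packing semidefinite program, so the algorithm runs in polynomial time.

*Theorem 1:* SDS$_B$ returns at most $n$ columns, with Gram eigenvalues in $\big(\frac1{1+\alpha},\frac1{1-\beta}\big)$. For every nonempty $\mathcal D^*$ with $|\mathcal D^*|\le n$,
$$\mathbb E f(\mathcal D_n)\ \ge\ \frac{\alpha^2}{(4+2\rho^2)(1+\alpha)^4}\cdot\frac{f(\mathcal D^*)}{\lambda_{\max}(\mathcal D^*)}.$$

The proof rests on the next statement. Because it is a matrix inequality, it protects all candidates at once, including those of the unknown $\mathcal D^*$.

*Proposition 1:* Let $B_t^\pm$ be the barrier matrices of $\mathcal D_t$ at $\ell_t,u_t$. Then $\mathbb EB_t^-\preceq-I/\ell_0$ and $\mathbb EB_t^+\preceq I/u_0$.

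*Proof:* Equality holds at $t=0$. Condition on the first $t-1$ rounds, and let $\bar B^\pm$ be the barrier matrices of $\mathcal D_{t-1}$ at $\ell_t,u_t$. Whenever $c_v>0$, we have $c_v/s_v^-\le1$ and $c_v/s_v^+\le\rho$. Hence (2) and $x\in\mathcal P$ give
$$\mathbb E_{t-1}B_t^-\preceq\bar B^-+h(\bar B^-)^2,\qquad\mathbb E_{t-1}B_t^+\preceq\bar B^++\rho h(\bar B^+)^2.$$
It remains to show that
$$\bar B^-+h(\bar B^-)^2\preceq B_{t-1}^-,\qquad\bar B^++\rho h(\bar B^+)^2\preceq B_{t-1}^+. \tag{3}$$

All these matrices are functions of $\Phi_{\mathcal D_{t-1}}\Phi_{\mathcal D_{t-1}}^T$, so we check (3) at each of its eigenvalues $a$. If $a>\ell_{t-1}$, then
$$\frac1{a-\ell_{t-1}}-\frac1{a-\ell_t}\ge\frac{\ell_{t-1}-\ell_t}{(a-\ell_t)^2},\qquad\ell_{t-1}-\ell_t=\frac\theta n\ell_{t-1}\ell_t\ge h.$$
Otherwise $a=0$, and the same difference equals $\theta/n\ge h/\ell_t^2$. For the upper barrier,
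$$\frac1{u_{t-1}-a}-\frac1{u_t-a}\ge\frac{u_t-u_{t-1}}{(u_t-a)^2},\qquad u_t-u_{t-1}=\frac{\rho\theta}nu_{t-1}u_t\ge\rho h.\quad∎$$

*Proof of Theorem 1:* The size and eigenvalue bounds were shown above. We first bound the expectation of $c_v$ in round $t$, for a fixed candidate $v$.

Lemma 2 gives $s_v^-\le\alpha_t\le\rho\beta_t$ and $s_v^+\le\beta_t$. It follows that
$$c_v\ge s_v^--\rho(\beta_t-s_v^+).$$
By (3) and Proposition 1, $\mathbb Es_v^-\ge1/\ell_0-1=\alpha_0$. For $a\ge0$, the function $u\mapsto(u-a)^{-1}-u^{-1}$ is nonincreasing on $u>a$. Hence
$$\beta_t-s_v^+=\phi_v^T\bar B^+\phi_v-\frac1{u_t}\le\phi_v^TB_{t-1}^+\phi_v-\frac1{u_{t-1}}.$$
The right side has expectation at most $\beta_{t-1}-\beta_0=\rho\theta(t-1)/n$. Writing $c_{v,t}$ for the value of $c_v$ in round $t$, we obtain
$$\frac1n\sum_{t=1}^n\mathbb Ec_{v,t}\ge\alpha-\theta-\frac{\rho^2\theta}2=\frac\alpha2. \tag{4}$$

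Now order $\mathcal D^*$, and let $\mathcal D^*_{<v}$ be the set of elements preceding $v$. For any set $\mathcal D$, put
$$m_v=f(v\mid\mathcal D^*_{<v}),\qquad m_v'=f(v\mid\mathcal D\cup\mathcal D^*_{<v}).$$
Then $m_v'\le\min\{m_v,f(v\mid\mathcal D)\}$. Telescoping gives $\sum_vm_v=f(\mathcal D^*)$ and $\sum_v(m_v-m_v')\le f(\mathcal D)$. Taking $\mathcal D=\mathcal D_{t-1}$ and using $0\le c_{v,t}\le\alpha$,
$$\sum_{v\in\mathcal D^*}c_{v,t}f(v\mid\mathcal D_{t-1})\ge\sum_{v\in\mathcal D^*}c_{v,t}m_v-\alpha f(\mathcal D_{t-1}). \tag{5}$$

Let $\Lambda=\lambda_{\max}(\mathcal D^*)\ge1$. The vector $\mathbf 1_{\mathcal D^*}/\Lambda$ belongs to $\mathcal P$. Thus the conditional expected gain in round $t$ is at least $h/((1+\alpha)\Lambda)$ times the left side of (5). The numbers $m_v$ are not random, so summing over $t$ and using (4) yields
$$\mathbb Ef(\mathcal D_n)\ge\frac\gamma\Lambda\Big(\frac{f(\mathcal D^*)}2-\mathbb Ef(\mathcal D_n)\Big),\qquad\gamma=\frac{\alpha^2}{(2+\rho^2)(1+\alpha)^3}.$$
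Rearranging and using $\Lambda+\gamma\le(1+\alpha)\Lambda$ proves the theorem. ∎

*Theorem 2:* Let $0<\varepsilon<1$. For every library and every $k\le n$, SDS$_B$ with $f=\widehat F$ can return either of the following:

(a) an $\varepsilon$-orthonormal dictionary with $\displaystyle\mathbb EF(\mathcal D)\ge\frac{\varepsilon^2}{6(1+2\varepsilon)^4}\,\mathrm{OPT}$;

(b) an $\varepsilon$-stable dictionary with $\displaystyle\mathbb EF(\mathcal D)\ge\big(1-O(\varepsilon^{2/3})\big)\frac{\varepsilon^2}4\,\mathrm{OPT}$.

*Proof:* Lemma 1 gives $F(\mathcal D_n)\ge(1-\beta)\widehat F(\mathcal D_n)$ and $\widehat F(\mathcal D^*)/\lambda_{\max}(\mathcal D^*)\ge F(\mathcal D^*)/\kappa(\mathcal D^*)$. Apply Theorem 1 with $\alpha=\beta=\varepsilon/(1+\varepsilon)$ for (a), and with $\alpha=\varepsilon$, $\beta=\varepsilon^{2/3}$ for (b). ∎

The dictionary in (a) is also easy to use. For any new signal and any $k$, its $k$ most correlated columns attain at least $\frac{1-\varepsilon}{1+\varepsilon}$ of the best $k$-term variance reduction in that dictionary, by the proof of Lemma 1.

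## V. Limits of stable dictionary selection

In this section, we show that the constant in Theorem 2(b) is optimal. We then examine the roles of coherence and of the condition number.

*Theorem 3:* Fix $0<\varepsilon<1/3$ and
$$r>\frac1{1-\varepsilon}\left(1-\sqrt{\frac{1-3\varepsilon}{1-2\varepsilon}}\right)^2=\frac{\varepsilon^2}4+O(\varepsilon^3).$$
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm always returns an $\varepsilon$-stable dictionary whose expected value is at least $r$ times that of the best orthonormal dictionary. This holds at every sparsity level $k$.

The proof hides an orthonormal basis among colored vectors. We call a set *rainbow* if it contains at most one vector of each color.

*Proposition 2:* Fix $\lambda\in(0,1)$, $\delta_0>(1-\sqrt\lambda)^2$ and $\eta>0$. A randomized polynomial-time reduction maps a 3SAT formula to unit vectors $\psi_v\in\mathbb R^n$, colored with $n$ colors, with the following properties.

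(i) If the formula is satisfiable, there is a rainbow orthonormal basis.

(ii) Otherwise, with probability at least $0.9$, vectors of the same color have inner product at least $-\eta$, and every rainbow set with Gram matrix $\succeq\lambda I$ has fewer than $\delta_0n$ elements.

The fraction $(1-\sqrt\lambda)^2$ is exactly the fraction of the dimension that Spielman and Srivastava [6] extract from any unit-norm tight frame.

We use two published results.

- *Label Cover* [18], [19]. For every $\zeta>0$ there are alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a biregular bipartite graph $(U,W,E)$ with maps $\pi_e:\Sigma\to\Sigma'$. An edge $e=(u,w)$ is satisfied if $\pi_e$ sends the label of $u$ to that of $w$. One must distinguish instances where some labeling satisfies all edges from those where none satisfies more than a $\zeta$ fraction.
- *Concentration* [20, Theorem 5.17]. Let $Z$ be a function of independent Haar matrices in special orthogonal groups, each of size at least $M\times M$. Suppose $Z$ is $L$-Lipschitz for the $\ell_2$-sum of the Frobenius distances. Then $\Pr[Z\le\mathbb EZ-t]\le\exp(-(M-2)t^2/(24L^2))$.

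The stars below follow Feige's multi-prover construction [19]. The last step adapts the usual leave-one-out derivation of the Marchenko–Pastur law.

*Proof of Proposition 2:* Choose $\ell\in(0,\lambda)$ with $\sqrt{\delta_0}+\sqrt\ell>1$, and put $C=\lambda/(\lambda-\ell)$. Choose a power of two $J$ with
$$6C/J<\delta_0\big[(\sqrt{\delta_0}+\sqrt\ell)^2-1\big]. \tag{6}$$
Set $q=J^2$, $Q=q^3$ and $\zeta=q^{-17}$, and take a Label Cover instance with this $\zeta$. Let $M=M_0|U|$ for a sufficiently large constant $M_0$.

*Step 1: construction.* A *star* is a vertex of $W$ together with an ordered list of $q$ incident edges, with repetitions allowed. A *group* $g$ consists of an ordered list of $q^2$ stars, a *part* index in $[J]$, and a copy index in $[M]$. Let $\Gamma$ be the set of all groups, and let $n=Q|\Gamma|$.

A group lists $Q$ edges. Let $u(g,p)$ be the $U$-endpoint of the edge in position $p$. By biregularity, for each pair $(u,p)$ exactly $\nu=|\Gamma|/|U|$ groups have $u(g,p)=u$. Each part contains $\nu/J\ge M$ of them.

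Split $\mathbb R^n$ into orthogonal blocks $E_{u,p}$ of dimension $\nu$. For each *class* $(u,p,b)\in U\times[Q]\times\Sigma$, draw an independent Haar matrix in $SO(\nu)$. View its columns as an orthonormal basis
$$\{o_{g,p,b}:\ u(g,p)=u\}$$
of $E_{u,p}$.

Call $a\in\Sigma^Q$ *valid* for $g$ if, within each star of $g$, the edge maps send all $q$ labels to the same value. Let $H$ be a $Q\times Q$ orthogonal Hadamard matrix, with entries $\pm Q^{-1/2}$. For each group $g$, each valid $a$, and each $i\in[Q]$, create the unit vector
$$\psi_{g,a,i}=\sum_{p=1}^QH_{ip}\,o_{g,p,a_p},$$
with color $(g,i)$. The construction has polynomial size.

*Step 2: completeness.* Given a labeling that satisfies every edge, let $a_p$ be the label of $u(g,p)$. Each block $E_{u,p}$ then uses a single class, so the chosen columns $o_{g,p,a_p}$ form an orthonormal basis of $\mathbb R^n$. Applying $H$ within each group preserves orthonormality. This proves (i).

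From now on, suppose that the Label Cover value is at most $\zeta$.

For $b\ne b'$, the vectors $o_{g,p,b}$ and $o_{g,p,b'}$ are independent and uniform on a sphere. Their inner product is below $-\eta$ with probability at most $e^{-\nu\eta^2/2}$. There are at most $n|\Sigma|^2\le Q|\Sigma|^2\nu^2$ such pairs. An inner product within one color is an average of such inner products and ones. So the first claim of (ii) holds with probability at least $0.95$.

*Step 3: each part is generic relative to the others.* Fix a rainbow set of indices $\mathcal D$ and a part $j$. Let $S$ consist of the elements of $\mathcal D$ in part $j$, and put $T=\mathcal D\setminus S$. Let $\Psi_T$ be the matrix of the vectors in $T$, and let $G_T$ be its Gram matrix. When $G_T\succeq\lambda I$, define
$$Y_T=\Psi_T(G_T-\ell I)^{-1}\Psi_T^T,\qquad\text{so that}\quad0\preceq Y_T\preceq CI.$$
We claim that with probability at least $0.95$, simultaneously for all $\mathcal D$ and $j$ with $G_T\succeq\lambda I$,
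$$Z:=\sum_{v\in S}\psi_v^TY_T\psi_v\ \ge\ \frac{|S|}n\operatorname{tr}Y_T-\frac{5Cn}q. \tag{7}$$

Condition on all columns $o_{g,p,b}$ used by $T$. This determines $G_T$, and we may assume $G_T\succeq\lambda I$. No column belonging to part $j$ is revealed. In each class, the unrevealed columns are a fixed basis of the orthogonal complement of the revealed ones, multiplied by a Haar rotation of size at least $M$. These rotations are independent.

Let $\omega_{u,p,b}$ be the revealed fraction of the class $(u,p,b)$. Let $\tau_{u,p}\in[0,C]$ be the trace of the compression of $Y_T$ to $E_{u,p}$, divided by $\nu$. An unrevealed column $o$ of this class is uniform on the unit sphere of the complement, so
$$\mathbb E\,o^TY_To\ge\tau_{u,p}-C\omega_{u,p,b}.$$
Columns in different positions are independent and centered. Hence, for $v=(g,a,i)\in S$,
$$\mathbb E\,\psi_v^TY_T\psi_v\ge\frac1Q\sum_p\tau_{u(g,p),p}-\frac CQ\sum_p\omega_{u(g,p),p,a_p}. \tag{8}$$

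Consider the first term of (8) for a uniformly random group $g$. It is an average of $q^2$ independent variables in $[0,C]$, one per star, and its mean is $\operatorname{tr}Y_T/n$. Its mean absolute deviation is therefore at most $C/q$. Each group contributes at most $Q$ elements to $S$, so these terms sum to at least $|S|\operatorname{tr}Y_T/n-Cn/q$.

For the second term, call a class *heavy* if $\omega_{u,p,b}>1/q$. Since $T$ is rainbow, $\sum_b\omega_{u,p,b}\le Q$. Thus the list $\mathcal L(u)$ of labels that are heavy at $u$ in some position has size at most $qQ^2$. Call a star *bad* if the projected lists at two of its positions intersect.

To count bad stars, label each $u$ randomly from $\mathcal L(u)$. Independently, label each $w$ by projecting a random listed label along a random incident edge. Use arbitrary labels when a list is empty. If two given positions of a random star have intersecting projected lists with probability $\chi$, this labeling satisfies at least a $\chi/(qQ^2)^2$ fraction of the edges in expectation. Hence the fraction of bad stars is at most
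$$q^2(qQ^2)^2\zeta=1/q.$$

In a star that is not bad, a valid labeling uses at most one heavy class. The average of the $\omega$'s in (8) is thus at most $2/q$ plus the fraction of bad stars in $g$. The sum of these averages over $S$ is at most $3n/q$. Altogether,
$$\mathbb EZ\ge\frac{|S|}n\operatorname{tr}Y_T-\frac{4Cn}q.$$

Each column $o$ occurs in at most $Q$ vectors of $S$, with coefficient $\pm Q^{-1/2}$, and different positions lie in orthogonal blocks. So $\Psi_S$ is a $1$-Lipschitz function of the unrevealed rotations in the Frobenius norm. Since $\|\Psi_S\|_F\le\sqrt n$, the function $Z$ is $2C\sqrt n$-Lipschitz. By concentration, (7) fails with probability at most
$$\exp\big(-(M-2)n/(96q^2)\big).$$
There are at most $J(1+|\Sigma|^Q)^n$ pairs $(\mathcal D,j)$. A union bound proves the claim for large $M_0$.

*Step 4: the size bound.* Assume (7) holds throughout. Let $\mathcal D$ be rainbow, with $G_{\mathcal D}\succeq\lambda I$ and $|\mathcal D|=\delta n>0$. Put
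$$K=(G_{\mathcal D}-\ell I)^{-1},\qquad z=\operatorname{tr}K/n.$$
The number $1/K_{vv}$ is the minimum of $x^T(G_{\mathcal D}-\ell I)x$ subject to $x_v=1$. For $v\in S$, restricting the support of $x$ to $T\cup\{v\}$ gives
$$1/K_{vv}\le1-\ell-\psi_v^TY_T\psi_v. \tag{9}$$

The trace of $Y_T$ is the sum of $\sigma/(\sigma-\ell)$ over the eigenvalues $\sigma$ of $G_T$. This function is decreasing and at most $C$ on $[\lambda,\infty)$. The same sum for $G_{\mathcal D}$ equals $(\delta+\ell z)n$. Since $|S|\le n/J$, Cauchy interlacing gives
$$\operatorname{tr}Y_T/n\ge\delta+\ell z-C/J. \tag{10}$$

Sum (9) over all elements of all $J$ parts. By Cauchy–Schwarz, the left side is at least $\delta^2n/z$. Using (7), (10) and $q=J^2$, we get
$$\frac{\delta^2}z\le\delta(1-\ell-\delta-\ell z)+\frac{6C}J.$$
Finally, $\delta/z+\ell z\ge2\sqrt{\delta\ell}$, so
$$\delta\big[(\sqrt\delta+\sqrt\ell)^2-1\big]\le6C/J.$$
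By (6), this forces $\delta<\delta_0$. ∎

*Proof of Theorem 3:* Apply Proposition 2 with
$$\lambda=\frac{1-3\varepsilon}{1-2\varepsilon},\qquad\eta=\varepsilon,\qquad(1-\sqrt\lambda)^2<\delta_0<r(1-\varepsilon).$$
For each color $s$, introduce a unit signal $y_s$ in a new orthogonal direction. For $v$ of color $s$, define the candidate
$$\phi_v=\sqrt{1-2\varepsilon}\,\psi_v+\sqrt{2\varepsilon}\,y_s.$$
Allow $n$ columns. By Lemma 1, every $\varepsilon$-stable dictionary satisfies
$$F(\mathcal D)\le\frac{2\varepsilon}{1-\varepsilon}\cdot\frac{|\mathcal D|}n.$$

In the satisfiable case, the rainbow basis gives an orthonormal dictionary of value $2\varepsilon$. An algorithm with ratio $r$ therefore has $\mathbb E|\mathcal D|\ge r(1-\varepsilon)n$. As $|\mathcal D|\le n$, it returns at least $\delta_0n$ columns with constant probability.

In the other case, assume the event in (ii). Two candidates of one color then have inner product greater than $\varepsilon$, so every $\varepsilon$-stable dictionary is rainbow. Its Gram matrix is $(1-2\varepsilon)\Psi_{\mathcal D}^T\Psi_{\mathcal D}+2\varepsilon I$. Hence $\Psi_{\mathcal D}^T\Psi_{\mathcal D}\succeq\lambda I$, and $|\mathcal D|<\delta_0n$. A constant number of runs distinguishes the two cases.

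To obtain rational input, factor each Haar matrix into plane rotations and round each rotation to a rational point of the circle, with exponentially small error. Round $(\sqrt{1-2\varepsilon},\sqrt{2\varepsilon})$ to a sufficiently close rational point as well. Completeness remains exact. The strict inequalities above absorb the error, after $\lambda$ is decreased slightly. ∎

**Enforcing only incoherence:** The weaker pairwise requirement costs the same order as stability.

*Theorem 4:* Let $\mu>0$ be fixed and sufficiently small. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm always returns a dictionary of coherence at most $\mu$ whose value is at least $324\mu^2$ times that of the best orthonormal dictionary.

*Proof:* Under the same assumption, Lee and Manurangsi [21, Theorem 2] show that Max 2-CSP on graphs of maximum degree $\Delta$ has no approximation with ratio $4/\Delta$, for all large $\Delta$. We realize the standard conflict graph of such an instance geometrically.

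Let $\Delta$ be the largest power of four below $4/(81\mu^2)$, so that $4/\Delta\le324\mu^2$. Let $O$ be the symmetric orthogonal Hadamard matrix of size $\Delta$, and put $P_\pm=(I\pm O)/2$. For $i\in[\Delta]$ and a label $a$, define
$$\chi_{i,a}=P_+e_i\oplus(P_-e_i\otimes e_a).$$
For each $a$, these vectors are orthonormal. For $a\ne b$, we have $\langle\chi_{i,a},\chi_{j,b}\rangle=(P_+)_{ij}$. This is nonnegative if $i=j$, and equals $\pm1/(2\sqrt\Delta)$ otherwise.

Give each vertex its own orthogonal copy of this system, indexed by its incident edges. Give each edge $e$ a unit signal $y_e$ in a new direction. For each pair $(a,b)$ satisfying $e=(u,w)$, create the candidate
$$\tfrac23\chi^u_{e,a}+\tfrac23\chi^w_{e,b}+\tfrac13y_e.$$

Two candidates on the same edge have inner product at least $1/9>\mu$. Two candidates on different edges are orthogonal if their labels are consistent. Otherwise their inner product has magnitude $2/(9\sqrt\Delta)>\mu$.

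The dictionaries of coherence at most $\mu$ are therefore exactly the sets of edges with consistent satisfying labels. Each is orthonormal and has value $|\mathcal D|/(9|E|)$. With $n=|E|$, the two optimization problems are equivalent. ∎

In particular, enforcing $k\mu\le\varepsilon$, as the analysis of [1] would suggest, limits the ratio to $O(\varepsilon^2/k^2)$. Theorem 2 avoids this dependence on $k$.

**Dependence on the condition number:** The factor $1/\kappa$ in Theorem 2(a) is necessary even with unlimited computation.

*Proposition 3:* Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. There is an instance with $F(\mathcal D^*)=1$ and $\kappa(\mathcal D^*)=\kappa$ in which every $\varepsilon$-orthonormal dictionary has value at most $25\varepsilon^2/\kappa$.

*Proof:* Let $X$ be a symmetric Paley conference matrix of large order $n$. It has zero diagonal, off-diagonal entries $\pm1$, and $X^2=(n-1)I$. Set
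$$\xi=\frac{\kappa-1}{\kappa+1},\qquad G=I+\frac{\xi X}{\sqrt{n-1}},\qquad\Phi=G^{1/2}.$$
Take $\mathcal D^*=\mathcal V$ and $k=n$. As signals, take an orthonormal basis of the $(1-\xi)$-eigenspace of $G$. The projection onto this space has rank $n/2$ and diagonal entries $1/2$, so $\widehat F(\mathcal D)=(1-\xi)|\mathcal D|/n$.

If $\mathcal D$ is $\varepsilon$-orthonormal, each row of $G_{\mathcal D}-I$ has norm at most $\varepsilon$. Thus $(|\mathcal D|-1)\xi^2\le\varepsilon^2(n-1)$, and Lemma 1 gives
$$F(\mathcal D)\le2(1-\xi)\big(\varepsilon^2/\xi^2+1/n\big).$$
Since $(1-\xi)/\xi^2\le12/\kappa$, the claim holds for large $n$. ∎

## VI. Stable selection for block and average sparsity

Cevher and Krause consider two further models. Under *block sparsity*, prescribed groups of signals share a support. Under *average sparsity*, the supports satisfy $|\mathcal A_s|\le k'$ and $\sum_s|\mathcal A_s|\le mk$. Their error bound for the second model is $k'\mu$, which requires a small cap $k'$.

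*Corollary 1:* Theorem 2 holds in both models with the same constants, for every block structure and every $k'\le n$.

*Proof:* Lemma 1 compares the two objectives support by support, so it holds under any constraint on $(\mathcal A_1,\dots,\mathcal A_m)$. In both models, the modular approximation is monotone, submodular and efficiently computable. For blocks, one adds the weights of the signals within each block. For average sparsity, this is the matroid argument in [1, Theorem 4], which does not use incoherence. Theorem 1 now applies as before. ∎

## VII. Conclusions

Dictionary selection can provide its own conditioning, with no assumption on the library. Against the best orthonormal dictionary, the optimal polynomial-time ratio for $\varepsilon$-stable selection is $(1/4+o(1))\varepsilon^2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $\varepsilon$-orthonormal selection we determined the order $\varepsilon^2$, but our bounds only place the constant between $1/6$ and $1/4$. Closing this gap remains open. So does the corresponding question for overcomplete outputs, which can be well conditioned only on sparse supports.
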